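# Markov Perfect Equilibria in Markov α-Potential Games: Decentralized Learning at Accuracy of Order nα, with Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately a stationary equilibrium can be found in an $n$-player discounted Markov $\alpha$-potential game when the equilibrium condition must hold from every state. Existing finite-time guarantees concern one initial distribution, and extending them to all states costs a distribution-mismatch factor of at least $|\mathcal S|$. We show that the true cost is the number of players. Every Markov $\alpha$-potential game has a pure stationary profile in which no deviation, from any state, gains more than $3n\alpha L$, where $L=\min\{(1-\gamma)^{-1},\,2\log_2(2|\mathcal S|)\}$. In irreducible games, identical decentralized learners reach accuracy $6n\alpha L+\widetilde O(T^{-1/3})$ in the last iterate, with high probability, along one trajectory. They observe only states and their own costs, and they do not know $\alpha$. The bound has no oracle-bias or transition-sensitivity term. Conversely, accuracy $n\alpha/50$ is PPAD-hard for every $n\ge5$ and every rational discount factor. Unconditionally, accuracy of order $n\alpha/\log^3 n$ requires superpolynomially many samples, even for a centralized learner. The threshold of tractability is therefore $\Theta(n\alpha)$ for each fixed discount factor, and $n\alpha$ up to a factor $O(\log|\mathcal S|)$ uniformly in the discount factor. The main tool is a localized potential inequality, which charges a policy change for the potential error only to the extent that the trajectory reaches the changed states.

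## 1 Introduction

Stationary equilibria of general Markov games are hard to compute [11, 12], so convergence guarantees for multi-agent learning rely on structure. Exact potential structure [4, 6] is restrictive in dynamic games. Guo et al. [3] therefore introduced Markov $\alpha$-potential games, in which a common function tracks every unilateral change of value up to an error $\alpha$. Every finite game belongs to this class for some $\alpha$. The usefulness of the framework thus depends on one question: *how good an equilibrium does a given $\alpha$ allow the players to find?*

For one prescribed initial distribution, sequential best responses come arbitrarily close to accuracy $\alpha$. But the solution concept in [3, Definition 2.1] asks for more, namely a single stationary profile that is an approximate equilibrium from *every* initial state. This is an approximate Markov perfect equilibrium. It is also the natural target in the reset-free setting of Etesami [1, 2]. When learning ends, the system is in a state that nobody chose, and that is the state from which a player will consider deviating.

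The difficulty is that the definition supplies a separate potential for each initial state. A policy change that helps from one state may raise the potential of every other state by $\alpha$. Averaging over initial states then gives only accuracy $|\mathcal S|\alpha$. This is the kind of distribution-mismatch loss that [1] set out to remove. We show that $|\mathcal S|$ can be replaced by $n$, up to the factor $L$, and that the factor $n$ cannot be avoided.

### 1.1 Related Literature

**Approximate potentials.** Static near-potential games were studied by Candogan et al. [5]. For Markov games, [3, Proposition 3.1] shows that a profile optimizing the potential at all states simultaneously is an $\alpha$-equilibrium. That statement assumes that such a profile exists. The algorithms in [3] control the gap from a fixed distribution, with fractional powers of $\alpha$ and mismatch coefficients. Maheshwari et al. [9] obtain asymptotic guarantees, again with mismatch coefficients, under a gradient-level condition. Sequential best responses from a fixed initial condition are analyzed in [7, 8].

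**Learning along one trajectory.** Our starting point is [1], which proves an $\widetilde O(T^{-2/15})$ bound on the time-averaged Nash gap from a fixed distribution. Its residual terms involve $\alpha^{2/15}$, the bias of an advantage oracle, and the transition sensitivity $\delta_P$. The first term becomes $\alpha$ under an additional state-wise potential assumption. The sequel [2] improves the rate to $\widetilde O(T^{-1/5})$ and adds a last-iterate rate of $\widetilde O(T^{-1/9})$, still with residual terms of all three kinds. Those algorithms update at every step. Ours holds policies fixed during estimation phases, as do the reset-free episodic algorithm of [1] and the method of Arslan and Yüksel [10] for weakly acyclic games. The relation between acyclicity and $\alpha$-potentials is raised as an open direction in [3], and Corollary 1 gives a quantitative answer.

**Lower bounds.** The hardness results [11, 12] concern general turn-based games and do not relate accuracy to $\alpha$. We reduce from Pure-Circuit [13, 14] and from Euclidean Brouwer fixed points [15]. Replacing a player by a population of weakly influential players is familiar from Lipschitz games [17], and our quadratic costs are a form of the imitation gadget used in [15, 16].

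**Table 1.** Error that remains after arbitrarily long learning.

| Work | Initial condition | Remaining error | Information |
|---|---|---|---|
| [3, Theorem 6.1] | one distribution | $\alpha^{1/4}$ or $\alpha^{1/2}$, with mismatch factors | exact $Q$-functions |
| [1], online | one distribution | $\alpha^{2/15}$, oracle-bias and $\delta_P$ terms | one-sample oracle |
| [2] | one distribution | $\alpha$, oracle-bias and $\delta_P$ terms | one-sample oracle |
| Best responses, uniform start | all states | $\lvert\mathcal S\rvert\alpha$ | coordinated turns |
| **Theorem 3** | **all states** | $6n\alpha L$ | states and own costs |
| **Theorem 4** | **all states** | $n\alpha/50$ is PPAD-hard | the entire game |

### 1.2 Contributions

1. **A localized potential inequality.** Along any sequence of unilateral changes, the accumulated potential error is controlled by the discounted probabilities of reaching the changed states (Theorem 1). The constant is $3n\alpha$, independently of the states, actions, transitions and discount factor.

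2. **Pure Markov perfect equilibria.** Better-reply dynamics with any threshold above $3n\alpha$ terminate. Pure profiles of accuracy $3n\alpha L$ exist and can be approached in polynomial time (Theorem 2).

3. **Decentralized last-iterate learning.** Players running the same algorithm, with no identities, shared randomness or knowledge of $\alpha$, reach accuracy $L(6n\alpha+3\epsilon)$ in $\widetilde O(\epsilon^{-3})$ steps (Theorem 3).

4. **Computational and statistical lower bounds.** The factor $n$ is necessary in polynomial time unless PPAD is tractable (Theorem 4). Up to logarithms, it is unconditionally necessary with polynomially many samples (Theorem 5).

### 1.3 Organization

Sections 2 and 3 give the model and two elementary lemmas. Section 4 proves the localized inequality and the existence theorem. Section 5 treats learning, Section 6 proves the lower bounds, and Section 7 concludes. Routine proofs are in the appendices.

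### 1.4 Notation

We write $[n]=\{1,\dots,n\}$, $b^\pm=\max\{\pm b,0\}$, and
$$H:=\frac1{1-\gamma},\qquad L:=\min\{H,\ 2\log_2(2|\mathcal S|)\}\ge1 .$$
The notation $\widetilde O$ hides logarithmic factors.

## 2 General Model and Problem Formulation

There are $n$ players, a finite state space $\mathcal S$, and finite action sets $\mathcal A_i$ of size at most $A_{\max}$. At state $s$, a joint action $a$ produces costs $c_i(s,a)\in[0,1]$ and a next state drawn from $P(\cdot\mid s,a)$. The discount factor is $\gamma\in(0,1)$.

A stationary policy maps states to distributions over actions, and it is *pure* if these are point masses. A *profile* consists of one stationary policy per player. Its values are
$$V_i^\pi(x)=\mathbb E_x^\pi\sum_{t\ge0}\gamma^tc_i(S^t,A^t)\in[0,H].$$
Given $\pi_{-i}$, player $i$ faces a Markov decision process (MDP), called its *marginalized MDP*. Let $\bar A_i^\pi(s,a_i)$ be the cost of playing $a_i$ once at $s$ and then following $\pi_i$, minus $V_i^\pi(s)$.

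**Definition 1.** The *perfect gap* of $\pi$ is
$$\operatorname{PGap}(\pi):=\max_{i,x}g_i^\pi(x),\qquad g_i^\pi(x):=V_i^\pi(x)-\min_{\pi_i'}V_i^{(\pi_i',\pi_{-i})}(x).$$

An MDP has a pure stationary policy that is optimal from all states, even among history-dependent policies. Hence the gap from a distribution $\mu$, as used in [1, 2], is $\operatorname{Gap}_\mu(\pi)=\max_i\sum_x\mu(x)g_i^\pi(x)$, and
$$\operatorname{Gap}_\mu(\pi)\le\operatorname{PGap}(\pi)\le\operatorname{Gap}_\mu(\pi)/\min_x\mu(x).$$

**Definition 2** ([3]). The game is a *Markov $\alpha$-potential game* if there is a function $\Psi^\pi(x)$ such that, for every state $x$ and all profiles $\pi,\pi'$ differing only in the policy of one player $i$,
$$\Big|\big(V_i^\pi(x)-V_i^{\pi'}(x)\big)-\big(\Psi^\pi(x)-\Psi^{\pi'}(x)\big)\Big|\le\alpha. \tag{1}$$

Averaging over $x$ shows that this is equivalent to the definition in [1]. We assume no regularity of $\Psi$. Since $\Psi\equiv0$ satisfies (1) with $\alpha=H$, we may take $\alpha\le H$.

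The following condition, also imposed in [1], is needed only in Section 5.

**Assumption 1.** Every profile induces an irreducible chain on $\mathcal S$.

Let $D$ be an integer that exceeds the expected hitting time of every state, from every state, under every pure profile.

## 3 Preliminaries

For $U\subseteq\mathcal S$, let $\tau_U=\inf\{t\ge0:S^t\in U\}$. Define
$$(\mathcal T_U^\pi f)(x):=\mathbb E_x^\pi\big[\gamma^{\tau_U}f(S^{\tau_U})\big],\qquad h_U^\pi:=\mathcal T_U^\pi\mathbf 1,$$
where the integrand is zero if $\tau_U=\infty$. The operator $\mathcal T_U^\pi$ is linear and positive, and it uses only the values of $f$ on $U$. Also, $0\le h_U^\pi\le1$, with $h_U^\pi=1$ on $U$. The next two lemmas are proved in Appendix A.

**Lemma 1 (First entry).** Suppose that the profiles $\sigma,\sigma'$ agree with $\pi$ at all states outside $U$, and let $U'\subseteq U$. Then $\mathcal T_U^\pi$ fixes the functions $V_i^\sigma-V_i^{\sigma'}$ and $h_{U'}^\sigma$.

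For two MDPs on the same states and actions, define their *distance* to be the maximum, over state–action pairs, of the absolute cost difference and the total variation distance between transition laws.

**Lemma 2 (Sensitivity).** Consider two MDPs with costs in $[0,1]$ at distance at most $\eta$. Their values under any stationary policy, and their optimal values, differ by at most $\eta H^2$. Their functions $h_U^\pi$ differ by at most $\eta H$.

## 4 A Localized Potential Inequality and Pure Equilibria

A *move* of player $i$ on a nonempty set $U$ replaces $\pi$ by a profile $\pi'$ that differs from $\pi$ only in player $i$'s policy at states of $U$. Its *gain* and *exposure* are the functions
$$u:=V_i^\pi-V_i^{\pi'},\qquad h:=h_U^\pi .$$
Applied directly, (1) charges an error $\alpha$ at every initial state for every move, even at states from which $U$ is unreachable. We first show that the charge can be made proportional to the exposure. We then show that a large gap always yields a move whose gain pays for its exposure.

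### 4.1 The Localized Inequality

For profiles $\pi,\pi'$, put $\sigma^i=(\pi_1',\dots,\pi_i',\pi_{i+1},\dots,\pi_n)$ and
$$G(\pi,\pi'):=\sum_{i=1}^n\big(V_i^{\sigma^{i-1}}-V_i^{\sigma^i}\big).$$
This function on $\mathcal S$ is the total gain when the players switch from $\pi$ to $\pi'$ in order. Its absolute value is at most $nH$.

**Theorem 1.** In a Markov $\alpha$-potential game, let $\pi^0\to\pi^1\to\dots\to\pi^K$ be any sequence of moves, with gains $u_k$ and exposures $h_k$. Then, for every state $x$,
$$\Big|\sum_{k=1}^Ku_k(x)-G(\pi^0,\pi^K)(x)\Big|\le3n\alpha\sum_{k=1}^Kh_k(x). \tag{2}$$

*Proof.* Let $U_k$ be the set on which move $k$ is made. For $0\le a\le b\le K$, define
$$E_{a,b}:=\sum_{k=a+1}^bu_k-G(\pi^a,\pi^b),\qquad \Lambda_{a,b}:=\sum_{k=a+1}^bh_k .$$
We prove by induction on $b-a$ that $|E_{a,b}|\le3n\alpha\Lambda_{a,b}$ at all states. Both sides vanish when $a=b$. Suppose $a<b$, and let $U=\bigcup_{k=a+1}^bU_k$.

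*States in $U$.* Fix $y\in U$ and choose $k\in\{a+1,\dots,b\}$ with $y\in U_k$. We split the sequence at this move, which depends on $y$:
$$E_{a,b}=E_{a,k-1}+E_{k,b}+C,$$
where
$$C:=G(\pi^a,\pi^{k-1})+u_k+G(\pi^k,\pi^b)-G(\pi^a,\pi^b).$$
The quantity $C(y)$ is a sum of $3n+1$ unilateral value differences around a closed walk of profiles. The first terms of $G(\pi^a,\pi^{k-1})$ and $-G(\pi^a,\pi^b)$ combine into the single unilateral difference
$$V_1^{(\pi_1^b,\pi_{-1}^a)}-V_1^{(\pi_1^{k-1},\pi_{-1}^a)} .$$
This leaves a closed walk of length $3n$. The corresponding differences of $\Psi^{\cdot}(y)$ sum to zero, so (1) gives $|C(y)|\le3n\alpha$. Since $h_k(y)=1$, the induction hypothesis yields
$$|E_{a,b}(y)|\le3n\alpha\big(\Lambda_{a,k-1}(y)+\Lambda_{k,b}(y)+h_k(y)\big)=3n\alpha\Lambda_{a,b}(y).$$

*All states.* The profiles $\pi^a,\dots,\pi^b$ agree outside $U$, and so do the intermediate profiles in $G(\pi^a,\pi^b)$. By Lemma 1, the operator $\mathcal T=\mathcal T_U^{\pi^a}$ fixes both $E_{a,b}$ and $\Lambda_{a,b}$. It is positive and uses only values on $U$, where the bound has just been proved. Therefore
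$$|E_{a,b}|=|\mathcal TE_{a,b}|\le\mathcal T|E_{a,b}|\le3n\alpha\,\mathcal T\Lambda_{a,b}=3n\alpha\Lambda_{a,b}.\qquad\blacksquare$$

Summing (2) over states gives
$$\sum_{k=1}^K\sum_x\big(u_k(x)-3n\alpha h_k(x)\big)\le n|\mathcal S|H. \tag{3}$$
Call a move *$\theta$-efficient* if $\sum_xu(x)\ge\theta\sum_xh(x)$. Every move has $\sum_xh(x)\ge1$, so (3) has the following consequence.

**Corollary 1.** If $\theta>3n\alpha$, every sequence of $\theta$-efficient moves has length at most $n|\mathcal S|H/(\theta-3n\alpha)$.

### 4.2 From a Large Gap to an Efficient Move

A full best response need not be efficient, because it may change many states where it gains little. We instead restrict it to a suitable level set of the gap. The set is chosen by a region-growing argument in the style of [18].

**Lemma 3.** Let $\pi$ be pure and let $\theta>0$. Player $i$ has a $\theta$-efficient move to a pure policy in each of the following cases:

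(i) $\bar A_i^\pi(s,a_i)<-\theta$ for some $s,a_i$. In this case, switching to $a_i$ at $s$ is such a move.

(ii) $\max_xg_i^\pi(x)>L\theta$.

The move can be computed in polynomial time from player $i$'s marginalized MDP. The statement holds for any finite MDP and does not use (1).

*Proof.* (i) Let $P'$ be the state transition matrix after the switch. Subtracting the Bellman equations gives
$$u=-\bar A_i^\pi(s,a_i)\,(I-\gamma P')^{-1}\mathbf 1_{\{s\}},$$
so $u(s)>\theta$. By Lemma 1, $u=u(s)h_{\{s\}}^\pi\ge\theta h_{\{s\}}^\pi$.

(ii) Write $g=g_i^\pi$. Let $\pi_i^*$ be a pure optimal policy, with value $V^*$ and transition matrix $P^*$. Subtracting Bellman equations again gives
$$g=-(I-\gamma P^*)^{-1}\bar A_i^\pi(\cdot,\pi_i^*(\cdot)).$$
If $L=H$, some advantage is therefore below $-\theta$, and (i) applies.

Otherwise let $k=\lfloor\log_2|\mathcal S|\rfloor+1$, so that $2k\le L$ and $2^k>|\mathcal S|$. For $0\le\ell\le k$, set
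$$U_\ell:=\{x:g(x)>2\ell\theta\},\qquad p_\ell:=\sum_xh_{U_\ell}^\pi(x).$$
All these sets are nonempty. Since $p_0\le|\mathcal S|$ and $p_k\ge1$, some $\ell<k$ satisfies $p_{\ell+1}\ge p_\ell/2$.

Consider the restricted MDP in which player $i$ must follow $\pi_i$ outside $U_\ell$. Let $\pi_i'$ be a pure optimal policy for it. This defines a move on $U_\ell$, with gain $u$.

To bound $u$, compare $\pi_i'$ with a history-dependent policy that is feasible in the restricted MDP. It follows $\pi_i$ until it enters $U_{\ell+1}$, then follows $\pi_i^*$ until it leaves $U_\ell$, and then follows $\pi_i$ forever. From $y\in U_{\ell+1}$, with $\tau$ the exit time from $U_\ell$, its cost is
$$V^*(y)+\mathbb E\big[\gamma^\tau g(S^\tau)\big]\le V^*(y)+2\ell\theta<V_i^\pi(y)-2\theta .$$
From an arbitrary state $x$, it thus gains at least $2\theta h_{U_{\ell+1}}^\pi(x)$ over $\pi_i$. The policy $\pi_i'$ does at least as well from every state. Hence
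$$\sum_xu(x)\ge2\theta p_{\ell+1}\ge\theta p_\ell .$$
The construction requires solving two MDPs and $O(\log|\mathcal S|)$ linear systems. $\blacksquare$

**Theorem 2.** Every Markov $\alpha$-potential game has a pure profile $\pi$ with
$$\operatorname{PGap}(\pi)\le3n\alpha L,\qquad \bar A_i^\pi(s,a_i)\ge-3n\alpha\quad\text{for all }i,s,a_i .$$
Given $\alpha$, $\epsilon>0$, and a routine evaluating $c_i(s,a)$ and $P(\cdot\mid s,a)$, a pure profile satisfying these bounds with $3n\alpha+\epsilon$ in place of $3n\alpha$ can be computed in time polynomial in $n,|\mathcal S|,A_{\max},H,1/\epsilon$ and the bit length of the data.

*Proof.* Let $\theta=3n\alpha+\epsilon$. Starting from any pure profile, apply Lemma 3 as long as one of its hypotheses holds for some player. By Corollary 1, this stops within $n|\mathcal S|H/\epsilon$ moves. At a pure profile, all marginalized MDPs are determined by at most $n|\mathcal S|A_{\max}$ evaluations. For the first assertion, let $\epsilon\downarrow0$ and use the finiteness of the set of pure profiles. $\blacksquare$

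## 5 Decentralized Learning with Bandit Feedback

The game is now played along one trajectory, without resets. Each player observes the states, its own actions and its own realized costs. It knows $n,|\mathcal S|,A_{\max},\gamma$ and has private randomness. It does not know $\alpha$, $D$, or its own index.

### 5.1 Estimation from Realized Costs

Each player holds a pure policy, which stays fixed during an *estimation round*. A round consists of $B$ blocks. A block ends once every state has been visited $A_{\max}M$ times within it, an event that all players can observe.

In each block, each player independently becomes a *tester* with probability $1/(4n)$. Non-testers follow their policies. A tester cycles through its actions on successive visits to each state. It forms an empirical MDP by averaging the first $M$ costs and transitions observed for each state–action pair.

Simultaneous testers may corrupt one another's estimates, so we use a metric median [20]. At the end of the round, a player selects one of its empirical MDPs that is within $2\eta/3$ of more than half of them. If there is none, it takes no decision in that round.

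**Lemma 4.** Let Assumption 1 hold and let $\eta,\beta\in(0,1)$. For a sufficiently large universal constant $c$, take
$$B=\lceil cn\ln(2n/\beta)\rceil,\qquad M=\big\lceil c\eta^{-2}\big(|\mathcal S|+\ln(2BA_{\max}/\beta)\big)\big\rceil .$$
Conditionally on the past, with probability at least $1-\beta$, every player selects a model within distance $\eta$ of its marginalized MDP, and the round lasts $O(BDA_{\max}M)$ steps.

The proof is in Appendix B.

### 5.2 A Decentralized Algorithm

The algorithm combines three devices. Random labels keep players from moving simultaneously. A rising threshold eventually passes the unknown level $3n\alpha$. A random offset, redrawn after each move as in the sparse vector technique [19], keeps estimation noise from restarting the dynamics after they have settled.

Given $\epsilon,\rho\in(0,1)$, set
$$R=\lceil4\ln(4/\rho)\rceil,\qquad J=R\big(1+\lceil\log_2(4nH/\epsilon)\rceil\big),\qquad N_{\rm cyc}=\lfloor2n|\mathcal S|H/\epsilon\rfloor+1,$$
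$$N=n^2JN_{\rm cyc},\qquad \bar Z=\lceil2n\ln(8N/\rho)\rceil,\qquad \beta=\frac{\rho}{4N},$$
$$\eta=\frac{\epsilon}{20R\bar Z|\mathcal S|H^2},\qquad \Delta=4\eta H^2 .$$
An *offset* is a nonnegative integer random variable $Z$ with $\mathbb P(Z\ge z)=(1-\frac1{2n})^z$.

> **Algorithm 1: Rising-Threshold Learning (run by every player)**
>
> Start with an arbitrary pure policy. For each stage $j=0,\dots,J-1$:
>
> 1. Set $\theta_j=\epsilon2^{j/R}$. Draw a uniform label from $[n^2]$ and a fresh offset $Z$.
> 2. Run $N_{\rm cyc}$ cycles, each consisting of estimation rounds numbered $1,\dots,n^2$.
> 3. In each cycle, at the end of the round whose number equals the label, compute the gap $\widehat g$ of the current policy in the selected model, maximized over states. If $\widehat g>L\theta_j+\Delta Z$, make the move given by Lemma 3(ii) for that model and $\theta_j$, and redraw $Z$.
>
> After the last stage, keep playing the current policy.

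### 5.3 Analysis of the Decentralized Algorithm

**Theorem 3.** Consider a Markov $\alpha$-potential game satisfying Assumption 1, in which all players run Algorithm 1. With probability at least $1-\rho$, the last stage ends within
$$T=\widetilde O\big(DA_{\max}n^6|\mathcal S|^4H^5\epsilon^{-3}\big)$$
steps, and the final profile $\pi$ is pure and satisfies
$$\operatorname{PGap}(\pi)\le L\,(6n\alpha+3\epsilon).$$
The dependence of $T$ on $1/\rho$ is polylogarithmic.

*Proof.* **Step 1: accuracy and running time.** There are $N$ rounds and at most $2N$ offset draws. Let $\mathcal E$ be the event that the conclusion of Lemma 4 holds in every round and all offsets are less than $\bar Z$. A union bound gives $\mathbb P(\mathcal E)\ge1-\rho/2$.

On $\mathcal E$, the running time is $O(NBDA_{\max}M)$. The stated bound follows from $N=\widetilde O(n^3|\mathcal S|H/\epsilon)$, $B=\widetilde O(n)$ and $M=\widetilde O(n^2|\mathcal S|^3H^4/\epsilon^2)$. Also on $\mathcal E$, Lemma 2 shows that every estimate of player $i$ satisfies
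$$\big|\widehat g-\max_xg_i^\pi(x)\big|\le\Delta/2, \tag{4}$$
where $\pi$ is the current profile.

**Step 2: lucky stages.** Call a cycle *quiet* if nobody moves in it. Consider the end of the first quiet cycle of stage $j$, if there is one. Let $Z_i$ be player $i$'s current offset. Let $z_i$ be the least nonnegative integer such that all of that player's estimates since drawing $Z_i$ are at most $L\theta_j+\Delta z_i$. Call the stage *lucky* if the labels are distinct and either there is no quiet cycle or $Z_i\ge z_i+1$ for all $i$.

Condition on everything up to the end of that cycle except the values of the offsets. Offsets influence play only through the outcomes of the comparisons in line 3. The current offsets are therefore still independent, with $Z_i$ conditioned only on $Z_i\ge z_i$. By memorylessness, all the inequalities $Z_i\ge z_i+1$ hold with probability $(1-\frac1{2n})^n\ge\frac12$. The labels are distinct with probability at least $1-\binom n2/n^2\ge\frac12$. So each stage is lucky with probability at least $1/4$, given the earlier stages.

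Let $j_0$ be the first index with $\theta_{j_0}\ge3n\alpha+\epsilon$. Since $3n\alpha+\epsilon\le4nH$, we have $j_0\le J-R$. The stages $j=j_0,\dots,j_0+R-1$ satisfy
$$3n\alpha+\epsilon\le\theta_j\le2(3n\alpha+\epsilon). \tag{5}$$
Except with probability $(3/4)^R\le\rho/4$, one of them is lucky. Fix such a stage $j$ and suppose that $\mathcal E$ holds.

**Step 3: a quiet cycle exists.** In stage $j$ the players move one at a time, each using a model of the current profile. Let $\widehat u,\widehat h$ be the gain and exposure of a move in that model, and let $u,h$ be the true ones. Efficiency in the model, Lemma 2 and $\alpha\le H$ give
$$\sum_x(u-3n\alpha h)(x)\ge(\theta_j-3n\alpha)\sum_x\widehat h(x)-2|\mathcal S|\eta H^2-3n|\mathcal S|\eta H^2\ge\frac\epsilon2 .$$
The last inequality uses (5), $\sum_x\widehat h(x)\ge1$, and $\bar Z\ge n$. By (3), the stage contains at most $2n|\mathcal S|H/\epsilon<N_{\rm cyc}$ moves. It therefore has a quiet cycle.

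**Step 4: nobody moves again.** Let $\pi$ be the profile during the first quiet cycle. By (4),
$$\max_xg_i^\pi(x)\le L\theta_j+\Delta z_i+\Delta/2 .$$
As long as the profile remains $\pi$, every later estimate of player $i$ is at most
$$L\theta_j+\Delta(z_i+1)\le L\theta_j+\Delta Z_i .$$
So no further move occurs in stage $j$. Moreover, $\Delta Z_i\le\Delta\bar Z\le\epsilon/(5R)\le\theta_{j+1}-\theta_j$. The estimates are thus at most $L\theta_{j+1}$, and no move occurs in a later stage either.

The final profile is therefore $\pi$, and (5) gives $\operatorname{PGap}(\pi)\le L\theta_j+\Delta\bar Z\le L(6n\alpha+3\epsilon)$. $\blacksquare$

**Remark 1.** In terms of $T$, the last-iterate bound is $6n\alpha L+\widetilde O(T^{-1/3})$, simultaneously for all initial distributions. If $\epsilon$ is instead of order $T^{-1/4}$ and the players keep their final policies until time $T$, the time-averaged gap is at most $6n\alpha L+\widetilde O(T^{-1/4})$. Both bounds tend to zero when $\alpha=0$, however strongly actions affect transitions. We have not optimized the polynomial factor. The coverage ratio $H_{\rm cov}/p_{\min}$ in [1] also carries a polynomial dependence on the number of states, since it is always at least $|\mathcal S|$.

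## 6 Lower Bounds

Both constructions rest on one mechanism. The players acting at a state respond to the average behavior of all the others. From that state, each of the others has influence only about $\alpha$, so (1) holds. Their combined influence is much larger, and it can encode a hard fixed-point problem.

### 6.1 Reduction to Two Stages

Let $P_0$ be a kernel with a cost-free absorbing state $o$. Suppose that from every other state, under every joint action, $P_0$ moves to $o$ with probability at least $1-\kappa$, where $0<\kappa\le1/2$. Put $\lambda=\gamma\kappa$. Let $W_i^\pi(x)$ be the expected discounted cost of the first two stages under $P_0$. The games below use the kernel
$$P=(1-\xi)P_0+\xi\,\mathrm{Unif}(\mathcal S),\qquad \xi=\lambda^2/H^2 .$$
They therefore satisfy Assumption 1, with $D=O(|\mathcal S|H^2/\lambda^2)$.

**Lemma 5.** For all $i,x,\pi,\pi'$,
$$\big|(V_i^\pi-V_i^{\pi'})(x)-(W_i^\pi-W_i^{\pi'})(x)\big|\le4\lambda^2 .$$

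*Proof.* Under $P_0$, the stages $t\ge2$ contribute between $0$ and $\sum_{t\ge2}\lambda^t\le2\lambda^2$. By Lemma 2, passing to $P$ changes values by at most $\lambda^2$. Hence $V_i^\pi-W_i^\pi\in[-\lambda^2,3\lambda^2]$. $\blacksquare$

In both constructions we take $\Psi^\pi(o)=0$, which satisfies (1) at $o$ with error $4\lambda^2$.

### 6.2 Computational Hardness at Accuracy $n\alpha/50$

A Pure-Circuit instance has a set $\mathcal V$ of nodes, each the output of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to each node, subject to the following rules.

- NOT: if the input is $b\in\{0,1\}$, the output is $1-b$.
- AND: if both inputs are $1$, the output is $1$. If either input is $0$, the output is $0$.
- PURIFY: at least one of the two outputs is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete [13]; see [14, Theorem 2.1] for this gate set.

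**Theorem 4.** Fix $n\ge5$ and a rational $\gamma\in(0,1)$. Given $\alpha$ and an $n$-player Markov $\alpha$-potential game, it is PPAD-hard to find a profile, pure or mixed, with $\operatorname{PGap}(\pi)\le n\alpha/50$. This holds for turn-based games with two actions per player in which $1/\alpha$ and $D$ are polynomially bounded.

*Proof.* **Construction.** Associate with each node $v$ an affine function $I_v(y)=b_v+\sum_uw_{vu}y_u$ on $[0,1]^{\mathcal V}$:

| Gate | Functions of its outputs |
|---|---|
| NOT, $u\to v$ | $I_v=y_u-\frac12$ |
| AND, $(u,u')\to v$ | $I_v=\frac34-\frac12(y_u+y_{u'})$ |
| PURIFY, $u\to(v,v')$ | $I_v=\frac14-y_u$ and $I_{v'}=\frac34-y_u$ |

In every case $|b_v|\le1$ and $\sum_u|w_{vu}|=1$. Take $\kappa=1/(1000n)$.

The states are $o$ and the pairs $(v,j)\in\mathcal V\times[n]$. At $(v,j)$, only player $j$'s action $a\in\{0,1\}$ matters. Player $j$ pays $\lambda(b_v^+a+b_v^-(1-a))$, and every other player pays $a$. For each $u$ and each $j'\ne j$, the kernel $P_0$ moves to $(u,j')$ with probability
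$$\frac{\kappa}{n-1}\big(w_{vu}^+a+w_{vu}^-(1-a)\big).$$
The remaining probability goes to $o$.

For a profile $\pi$, let $z_{v,j}$ be the probability that $j$ plays $1$ at $(v,j)$. Put $y_u^{(j)}=\frac1{n-1}\sum_{j'\ne j}z_{u,j'}$. Then
$$W_j^\pi(v,j)=\lambda z_{v,j}I_v(y^{(j)})+\lambda\Big(b_v^-+\sum_uw_{vu}^-y_u^{(j)}\Big). \tag{6}$$
The vector $y^{(j)}$ does not depend on $\pi_j$.

**The potential.** Define
$$\Psi^\pi(v,j):=\lambda\big(z_{v,j}-\tfrac12\big)I_v(y^{(j)}).$$
By (6), a deviation of player $j$ changes this function and $W_j^\pi(v,j)$ equally. A deviation of a player $i\ne j$ changes the potential by at most $\lambda/(2(n-1))$. It affects $W_i^\pi(v,j)$ only through a second-stage cost at one of $i$'s own states, and hence by at most $\lambda^2$. By Lemma 5, (1) holds with
$$\alpha:=\frac{\lambda}{2(n-1)}+5\lambda^2 .$$

**Decoding.** Since $n\ge5$ and $\lambda\le1/(1000n)$, we have $n\alpha\le0.63\lambda$. Consequently, $n\alpha/50+4\lambda^2<\lambda/64$.

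Suppose $\operatorname{PGap}(\pi)\le n\alpha/50$. Let player $j$ deviate at $(v,j)$, starting from that state. By (6) and Lemma 5,
$$I_v(y^{(j)})\ge\tfrac18\ \Rightarrow\ z_{v,j}\le\tfrac18,\qquad I_v(y^{(j)})\le-\tfrac18\ \Rightarrow\ z_{v,j}\ge\tfrac78. \tag{7}$$
Assign $0$ to $v$ if $z_{v,j}\le1/8$ for all $j$. Assign $1$ if $z_{v,j}\ge7/8$ for all $j$, and assign $\bot$ otherwise. We check the gates using (7).

- At a NOT gate, input $0$ gives $I_v\le-3/8$, and input $1$ gives $I_v\ge3/8$.
- At an AND gate, two inputs equal to $1$ give $I_v\le-1/8$, and an input equal to $0$ gives $I_v\ge3/16$.
- At a PURIFY gate, input $0$ makes both functions at least $1/8$, and input $1$ makes both at most $-1/8$. For any input, the numbers $y_u^{(j)}$, $j\in[n]$, differ by at most $1/(n-1)\le1/4$. Either all are at least $3/8$, so that $v$ is assigned $1$, or all are at most $5/8$, so that $v'$ is assigned $0$.

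The assignment is thus a solution. $\blacksquare$

**Remark 2.** The constant $3n$ in Corollary 1 cannot be reduced below $n-1$. Apply the construction to two nodes with $I_v=y_u-\frac12$ and $I_u=\frac12-y_v$, and start with all actions equal to $0$. Switch the states $(v,j)$ to $1$ one at a time, then the states $(u,j)$ to $1$, then the former to $0$, and then the latter to $0$. This is a cycle of $(\lambda/2-4\lambda^2)$-efficient moves, and $(\lambda/2-4\lambda^2)/\alpha\to n-1$ as $\kappa\to0$.

### 6.3 An Unconditional Sample Lower Bound

We now allow a centralized learner with unlimited computation. In one *query*, it chooses a state and a joint action, and receives all $n$ costs and a sampled next state. Learning along a trajectory is a special case.

Write $\|x\|=(\frac1m\sum_rx_r^2)^{1/2}$ for $x\in\mathbb R^m$. We use the query form of Rubinstein's lower bound for Euclidean fixed points [15, Sections 3–4], which builds on [16].

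**Fact 1.** There are constants $C_0\ge1$, $\epsilon_0\in(0,1)$, $c_0>0$ and $m_0$ such that the following holds for $m\ge m_0$. Suppose a randomized algorithm, given evaluation access to an arbitrary map $f:[0,1]^m\to[0,1]^m$ that is $C_0$-Lipschitz in $\|\cdot\|$, finds with probability at least $2/3$ a point $x$ with $\|f(x)-x\|\le\epsilon_0$. Then it makes at least $2^{c_0m}$ evaluations in the worst case.

**Theorem 5.** There are universal constants $c>0$ and $q$ with the following property. For every $\gamma\in(0,1)$ and all integers $m,n$ with $m_0\le m\le cn$, there is a family of $n$-player Markov $\alpha$-potential games on which finding a profile with
$$\operatorname{PGap}(\pi)\le c\,n\alpha/m^{3/2},$$
with probability at least $2/3$, requires $2^{cm}$ queries. The games have at most $n+1$ states and at most $q+1$ actions per player. For fixed $\gamma$, both $1/\alpha$ and $D$ are polynomial in $n$.

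*Proof.* **Construction.** Set
$$\eta_0=\frac{\epsilon_0}{2(2C_0+1)},\qquad q=\lceil1/\eta_0\rceil,\qquad c=\min\Big\{c_0,\frac{\eta_0^2}{24C_0}\Big\},\qquad \kappa=\frac{\eta_0^2}{32n}.$$
Let $d=\lfloor n/m\rfloor$. Since $m\le cn$, we have $d\ge q$ and $d-1\ge n/(2m)$.

Form $d$ groups of $m$ players, indexed by $(k,r)\in[d]\times[m]$. Any remaining players have zero costs and no influence. Each action set is $\{0,1/q,\dots,1\}$. The states are $o$ and $1,\dots,d$. At state $k$, only the action vector $a$ of group $k$ matters. Given a map $f$ as in Fact 1:

- Player $(k,r)$ pays $\frac{\lambda}{2m}(1-a_r)^2$.
- Player $(k',r)$ with $k'\ne k$ pays $1-f_r(a)$.
- With probability $\frac\kappa m\sum_ra_r$, the kernel $P_0$ moves to a uniform state in $[d]\setminus\{k\}$. Otherwise it moves to $o$.

A query to this game can be answered with at most one evaluation of $f$.

For a profile $\pi$, let $a^k$ be the random action vector of group $k$ at state $k$. Put $F^k=\frac1{d-1}\sum_{k'\ne k}\mathbb Ef(a^{k'})$, which does not depend on the policies of group $k$. Then
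$$W_{(k,r)}^\pi(k)=\frac\lambda m\Big[\tfrac12\mathbb E(1-a_r^k)^2+(1-F_r^k)\sum_{r'}\mathbb Ea_{r'}^k\Big].$$
Up to terms that do not depend on the policy of player $(k,r)$, this equals
$$\frac{\lambda}{2m}\,\mathbb E(a_r^k-F_r^k)^2. \tag{8}$$

**The potential.** Define
$$\Psi^\pi(k):=\frac\lambda m\sum_r\mathbb E\Big[\tfrac12(a_r^k)^2-a_r^kF_r^k\Big].$$
A deviation by a member of group $k$ changes this function and (8) equally.

A deviation by a member of another group $k'$ changes one coordinate of $a^{k'}$. Under the natural coupling, $f(a^{k'})$ moves by at most $C_0/\sqrt m$ in $\|\cdot\|$. By Cauchy–Schwarz, $\Psi^\pi(k)$ changes by at most $\lambda C_0/(\sqrt m(d-1))$. The deviator's own two-stage cost from $k$ changes only through its cost at state $k'$, and hence by at most $\lambda^2$. By Lemma 5, the error in (1) is at most
$$\frac{\lambda C_0}{\sqrt m(d-1)}+5\lambda^2\le\frac{3C_0\lambda\sqrt m}{n}=:\alpha .$$

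**Decoding.** Suppose $\operatorname{PGap}(\pi)\le cn\alpha/m^{3/2}$. This quantity and $4\lambda^2$ are each at most $\lambda\eta_0^2/(8m)$. Player $(k,r)$ can deviate to the grid point nearest $F_r^k$. By (8) and Lemma 5,
$$\mathbb E(a_r^k-F_r^k)^2\le\frac{\eta_0^2}{2}+\frac1{4q^2}\le\eta_0^2 .$$
Let $\bar F=\frac1d\sum_k\mathbb Ef(a^k)$. Since $\|F^k-\bar F\|\le1/d\le\eta_0$, we obtain $\mathbb E\|a^k-\bar F\|\le2\eta_0$ for every $k$. The Lipschitz property then gives $\|\bar F-f(\bar F)\|\le2C_0\eta_0$.

The point $x=\mathbb Ea^1$ can be read from $\pi$ without evaluating $f$. It satisfies $\|x-\bar F\|\le2\eta_0$, and so
$$\|f(x)-x\|\le\|f(x)-f(\bar F)\|+\|f(\bar F)-\bar F\|+\|\bar F-x\|\le2\eta_0(2C_0+1)=\epsilon_0 .$$
Fact 1 completes the proof. $\blacksquare$

**Remark 3.** With $m=\lceil\log^2n\rceil$, an accuracy of order $n\alpha/\log^3n$ requires $n^{\Omega(\log n)}$ queries. With $m$ of order $n^{2/3}$, any fixed multiple of $\alpha$ requires $2^{\Omega(n^{2/3})}$ queries. On the same games, for fixed $\gamma$, Algorithm 1 reaches accuracy $O(n\alpha)$ in polynomially many steps.

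## 7 Conclusions

An $\alpha$-potential yields equilibria of accuracy about $\alpha$ from one initial distribution. When all initial states must be served by one profile, the efficiently attainable accuracy is of order $n\alpha$ for every fixed discount factor. Decentralized players reach this level from their own realized costs. A centralized algorithm cannot improve on it by more than a constant factor in polynomial time unless PPAD is tractable, or by more than a polylogarithmic factor with polynomially many samples.

Two questions remain. As $\gamma\to1$, our bounds differ by a factor $O(\log|\mathcal S|)$. This factor enters only through Lemma 3(ii), and we do not know whether it is necessary. We also do not know whether algorithms that update at every step, such as those of [1, 2], can attain the same accuracy.

## Appendix A. Omitted Proofs for Section 3

### A.1 Proof of Lemma 1

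The trajectory up to its arrival in $U$, including the costs paid before arrival, has the same law under $\sigma$, $\sigma'$ and $\pi$. By the strong Markov property,
$$V_i^\sigma(x)=\mathbb E_x^\pi\sum_{t<\tau_U}\gamma^tc_i(S^t,A^t)+(\mathcal T_U^\pi V_i^\sigma)(x).$$
Subtracting the same identity for $\sigma'$ proves the first assertion. Since $\tau_{U'}\ge\tau_U$, conditioning at time $\tau_U$ also gives $h_{U'}^\sigma=\mathcal T_U^\pi h_{U'}^\sigma$. $\blacksquare$

### A.2 Proof of Lemma 2

Let $(c,P)$ and $(c',P')$ be the cost vectors and transition matrices induced by the policy. Then
$$V-V'=(I-\gamma P')^{-1}\big[c-c'+\gamma(P-P')V\big].$$
Since $V$ takes values in $[0,H]$, the bracket is bounded in absolute value by $\eta+\gamma\eta H=\eta H$. This gives the bound $\eta H^2$. Minimizing over policies gives the same bound for optimal values.

The hitting functions agree on $U$. Outside $U$, they satisfy $h=\gamma Ph$ and $h'=\gamma P'h'$. Hence $\|h-h'\|_\infty\le\gamma\eta+\gamma\|h-h'\|_\infty$, which gives the bound $\eta H$. $\blacksquare$

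## Appendix B. Omitted Proofs for Section 5

### B.1 Proof of Lemma 4

*Most tests are uncorrupted.* In a given block, player $i$ is the only tester with probability at least $3/(16n)$. It tests together with another player with probability at most $1/(16n)$. Apply Chernoff bounds and a union bound over players. Except with probability $\beta/3$, every player tests alone in more than $B/(8n)$ blocks and tests with others in fewer than $B/(8n)$ blocks.

*Uncorrupted tests are accurate.* Suppose that $i$ is the only tester in a block. Its observed costs are then exact. The first $M$ transitions from $(s,a_i)$ are independent samples from $P(\cdot\mid s,a_i,\pi_{-i}(s))$. By Hoeffding's inequality, applied to each subset of $\mathcal S$, their empirical law has total variation error above $\eta/3$ with probability at most $2^{|\mathcal S|}e^{-2M\eta^2/9}$. There are at most $B|\mathcal S|A_{\max}$ such laws. So, except with probability $\beta/3$, all uncorrupted models are within $\eta/3$ of the truth.

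On these two events, every uncorrupted model meets the selection criterion. Any model meeting it is within $2\eta/3$ of an uncorrupted model, and hence within $\eta$ of the truth.

*Duration.* Fix a state $s$ and regard the players as one controller. Every pure profile reaches $s$ almost surely. The largest expected hitting time of $s$ over history-dependent controls is therefore attained by a pure stationary profile [21], and it is less than $D$.

By Markov's inequality, each window of $2D$ steps contains a visit to $s$ with conditional probability at least $1/2$. By a Chernoff bound, $\lceil16(A_{\max}M+\ln(3B|\mathcal S|/\beta))\rceil=O(A_{\max}M)$ windows contain $A_{\max}M$ visits, except with probability $\beta/(3B|\mathcal S|)$. A union bound over states and blocks completes the proof. $\blacksquare$
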